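# The Phase Diagram of Variable Selection for General I.I.D. Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genovese, Jin and Wasserman found the optimal Hamming error of variable selection when the design and the noise are Gaussian and the sample size $n$ is polynomially larger than the number $s$ of relevant variables. We find it for every i.i.d. design whose suitably scaled row sums have a non-degenerate limit in law, for every noise law with finite Fisher information, and for $n$ as small as a constant multiple of $s\log p$. The design may be sparse or have infinite variance.

The exponent of the optimal error is given by a formula of Lévy–Khintchine type. Its Gaussian term reproduces the known phase diagram, and its jump term produces new ones. When $n\asymp s\log p$, the formula holds above a mutual information threshold. Below the threshold, under a logarithmic moment condition, no procedure is asymptotically better than selecting nothing. We also find the best exponent available to marginal procedures. A nonlinear form of marginal regression is optimal when $n\gg s\log p$. When $n\asymp s\log p$, two passes of it are optimal as soon as one pass has error polynomially smaller than $s$.

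## 1. Introduction

When the relevant variables in a regression are rare and weak, some selection errors are unavoidable, and one wants to know how many. Take the linear model
$$
Y=X\beta+z, \tag{1}
$$
where $X$ is $n\times p$ and $X,\beta,z$ are independent. Suppose that the $\beta_j$ are i.i.d., equal to $\tau>0$ with probability $\epsilon=p^{-\vartheta}$ and to $0$ otherwise, where $0<\vartheta<1$. The support $S$ of $\beta$ has expected size $s=p^{1-\vartheta}$. The Hamming risk of a selection rule $\hat S$, and the optimal risk, are
$$
d^*(\hat S)=E|\hat S\,\triangle\,S|,\qquad d^*_{\rm opt}=\inf_{\hat S}d^*(\hat S).
$$
Since $\beta\ge0$, counting sign errors gives the same optimal risk.

Genovese, Jin and Wasserman [8, Theorems 5–7] studied this problem for $X_{ij}\sim N(0,1/n)$, $z_i\sim N(0,1)$, $\tau=\sqrt{2r\log p}$ and $n=p^\theta$; see also [9]. Their main result is that, for $\theta>2(1-\vartheta)$,
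$$
d^*_{\rm opt}=\begin{cases}p^{\,1-(\vartheta+r)^2/(4r)+o(1)},& r\ge\vartheta,\\ (1+o(1))\,s,& r<\vartheta.\end{cases} \tag{2}
$$
The matching upper bounds are stated for the lasso and for marginal regression, which thresholds the coordinates of $X^TY$. Formula (2) divides the $(\vartheta,r)$ plane into regions of exact recovery, almost full recovery and no recovery.

This picture has since been extended to correlated designs [12, 13], and sharpened in the sequence model [2] and for independent designs [7, 15]. These results rest on a comparison with a normal means problem. Other work has found an all-or-nothing transition for Gaussian designs at small sample sizes [14, 17]. It separates errors of order $s$ from errors that are $o(s)$, and does not give the exponent.

In this paper we determine the exponent for general i.i.d. designs, including those for which the normal means problem gives the wrong answer. The design enters through the limit law of a sum of $n/\log p$ copies of $\tau X_{11}$. This law is infinitely divisible, with a Gaussian variance $\sigma^2$ and a Lévy measure $\nu$. For standard normal noise and $n\gg s\log p$, our result reads
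$$
\frac{\log d^*_{\rm opt}}{\log p}\to 1-\sup_{0<\lambda<1}\Big\{\lambda\vartheta+\frac{\sigma^2}{2}\lambda(1-\lambda)+\int\big(1-e^{-\lambda(1-\lambda)x^2/2}\big)\nu(dx)\Big\}.
$$
The exponent in (2) is the case $\sigma^2=2r$, $\nu=0$.

Section 2 gives matching lower and upper bounds for general noise, down to $n\asymp s\log p$. Section 3 treats marginal procedures. Section 4 works out examples, among them Cauchy designs and sparse binary designs. All proofs are in Section 5.

*Notation.* Limits are taken as $p\to\infty$, and $\Rightarrow$ denotes weak convergence. A quantity is *negligible* if it is $O(p^{-c})$ for every $c$; this is also the meaning of $p^{\kappa+o(1)}$ when $\kappa=-\infty$. We write $\mathcal I$ for mutual information, $\mathcal H$ for entropy and $D$ for Kullback–Leibler divergence. The translate of a law $H$ by $x$ is $H^x$. We set $\|g\|_{C^2}=\|g\|_\infty+\|g'\|_\infty+\|g''\|_\infty$. Constants $C$ do not depend on $p$.

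## 2. Hamming Distance for a General Design; the Three Regions

### 2.1. Conditions on the model

The entries of $X$ are i.i.d. Their law, $\tau$ and $n$ may depend on $p$. The $z_i$ are i.i.d. with a fixed law $F$, and $z$ also denotes a generic one of them. Put
$$
k=\frac n{\log p},\qquad \xi_{ij}=\tau X_{ij},\qquad \xi_i(B)=\sum_{l\in B}\xi_{il},
$$
so that $Y_i=\xi_i(S)+z_i$. Let $\xi$ be a generic copy of $\xi_{ij}$. The following two conditions are assumed throughout.

**Condition N.** (Sample size) $s/k=s\log p/n\to u\in[0,\infty)$.

**Condition L.** (Limit) The sum of $\lfloor k\rfloor$ independent copies of $\xi$ converges in law to a non-degenerate limit.

The limit is the law of $L_1$ for a Lévy process $(L_t)$, which we take independent of everything else. Let $\sigma^2$ be its Gaussian variance and $\nu$ its Lévy measure. Every non-degenerate infinitely divisible law occurs, as one sees by giving $\xi$ the law of $L_{1/k}$. In [8], $u=0$ and $L_1\sim N(0,2r)$.

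The Fisher information of a law $H$ on $\mathbb R$ is
$$
I(H)=\sup_{\psi\in C_c^\infty}\int(2\psi'-\psi^2)\,dH .
$$
It is finite if and only if $H$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals this integral [10, Theorem 4.2]. In that case $\sqrt f$ has a derivative in $L^2$, and $I(H)=4\|(\sqrt f)'\|_2^2$.

The next two conditions are used only in lower bounds.

**Condition R.** (Regularity) Either $I(F)<\infty$ or $\sigma>0$.

**Condition T.** (Tail) $\sup_p k\,E\log^2(1+|\xi|)<\infty$.

### 2.2. Lower and upper bounds

For a law $H$ and $0<\lambda<1$, let $A_H(\lambda,x)=1-\int(dH)^{1-\lambda}(dH^x)^\lambda$. With the convention $0\cdot\infty=0$, define
$$
\Lambda_H(\lambda)=\frac{\sigma^2}{2}\lambda(1-\lambda)I(H)+\int A_H(\lambda,x)\,\nu(dx),\qquad
\kappa(H)=1-\sup_{0<\lambda<1}\{\lambda\vartheta+\Lambda_H(\lambda)\}. \tag{3}
$$
Thus $-\infty\le\kappa(H)\le1-\vartheta$. Let $F_t$ be the law of $L_t+z$, and let
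$$
J(t)=\mathcal I(L_t;L_t+z),\qquad K=\lim_{\lambda\uparrow1}\frac{\Lambda_F(\lambda)}{1-\lambda}.
$$
Both may be infinite. The limit exists because $\Lambda_F$ is nonnegative and concave.

**Theorem 1.** *Suppose Conditions N, L and R hold.*

*(i) $d^*_{\rm opt}\ge p^{\kappa(F)+o(1)}$.*

*(ii) If $u>0$, $J(u)<\vartheta u$ and Condition T holds, then $d^*_{\rm opt}=(1+o(1))s$.*

*(iii) If $K<\vartheta$ and $k\,E\,D(F^\xi\|F)\to K$, then $d^*_{\rm opt}=(1+o(1))s$.*

**Theorem 2.** *Suppose Conditions N and L hold, and let $F$ be arbitrary. If $u=0$ or $J(u)>\vartheta u$, then*
$$
d^*_{\rm opt}\le p^{\kappa(F)+o(1)}.
$$

Call the sample *adequate* if $u=0$ or $J(u)>\vartheta u$, and *inadequate* if $J(u)<\vartheta u$. For $u>0$, this compares the information $nJ(u)$ in the responses with the entropy of $S$, which is about $\vartheta s\log p$. Under the four conditions, Theorems 1 and 2 give the following partition.

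- Region I (*Exact Recovery*): the sample is adequate and $\kappa(F)<0$. Here $d^*_{\rm opt}=p^{\kappa(F)+o(1)}\to0$, so $S$ can be recovered with probability tending to one.
- Region II (*Almost Full Recovery*): the sample is adequate and $0<\kappa(F)<1-\vartheta$. Here $d^*_{\rm opt}=p^{\kappa(F)+o(1)}$ diverges, but is polynomially smaller than $s$.
- Region III (*No Recovery*): the sample is inadequate or $\kappa(F)=1-\vartheta$. Here $d^*_{\rm opt}=s\,p^{o(1)}$, and $d^*_{\rm opt}\sim s$ in cases (ii) and (iii) of Theorem 1.

The exponent is therefore determined except on the boundary $J(u)=\vartheta u>0$. Note that $\kappa(F)$ does not involve $u$. Interference among the relevant variables leaves the exponent unchanged until the threshold is reached, and then prevents recovery altogether.

Condition T cannot simply be dropped from part (ii). Start from a Gaussian design with $u>0$. Replace each $\xi_{ij}$, independently with probability $\sqrt{\log p}/n$, by a uniform variable on $[p^4,2p^4]$. This does not change $L$. Select $j$ if some row has $\xi_{ij}\ge p^4$ and $|Y_i-\xi_{ij}|\le p$. A relevant variable is then selected with probability tending to one, and an irrelevant one with probability $O(p^{-2})$. The risk is $o(s)$ whatever the value of $J(u)$.

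### 2.3. Relation to earlier work

For Gaussian design and noise, the exponent is known when $n$ is sufficiently large relative to $s$. After [8], it was obtained in [12] for $\theta>1-\vartheta$, and sharper minimax results are in [7, 15]. We claim nothing new in that range.

The threshold $J(u)=\vartheta u$ was found by Reeves, Xu and Zadik [17] for Gaussian design and noise, $s\le p^{1/2-\delta}$ and large signal-to-noise ratio. Luneau, Barbier and Macris [14] found it for Gaussian design, $\vartheta<1/9$ and a class of output channels. Scarlett and Cevher [18] bound the probability of error for general i.i.d. designs in terms of information densities. To our knowledge, formula (3) for the Hamming exponent, its validity all the way down to the threshold, and the threshold itself in this generality are new.

Several ideas in the proofs are borrowed. Revealing the other coefficients is the usual route to Hamming lower bounds [12, 15]. The splitting of a Hellinger transform into Gaussian and Poisson parts comes from Le Cam's theory of infinitely divisible experiments; see [11]. Our preliminary estimator is a version of the threshold decoder of [18]. Deducing "nothing" from "all" by an area argument follows [16, 17]. Refining a preliminary estimate by local tests, leaving one variable out, is familiar from community detection [1, 6]. Thresholds combining a capacity term and a Chernoff term also occur in noisy group testing [3].

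The additional ingredient is Lemma 5. It shows that a local test loses almost nothing when it uses residuals from any sufficiently accurate preliminary estimate computed without the tested column. The rows need not be split, which would move the threshold.

## 3. Marginal Regression with One and Two Passes

Call a rule *marginal* if its decision on variable $j$ depends only on $Y$ and the $j$-th column of $X$. Ordinary marginal regression sums the products $X_{ij}Y_i$. We replace the product by a *score*, meaning a function $\phi\in C_c^\infty(\mathbb R^2)$ with $\phi(0,\cdot)=0$, and set
$$
\hat S_1=\Big\{j:\ \sum_{i=1}^n\phi(\xi_{ij},Y_i)>t\log p\Big\}. \tag{4}
$$

**Theorem 3.** *Suppose Conditions N and L hold. For every $c>\kappa(F_u)$, there are a score $\phi$ and a number $t$ such that $d^*(\hat S_1)\le p^c$ for large $p$. If $I(F)<\infty$, every marginal rule has risk at least $p^{\kappa(F_u)+o(1)}$.*

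So marginal rules are optimal when $u=0$. When $u>0$, they see the other relevant variables as extra noise $L_u$. To remove it, take sets $T_j\not\ni j$ that approximate $S\setminus\{j\}$, and let
$$
\hat S_2=\Big\{j:\ \sum_{i=1}^n\phi\big(\xi_{ij},\,Y_i-\xi_i(T_j)\big)>t\log p\Big\}. \tag{5}
$$
The *two-pass procedure* has three steps.

1. Add independent Laplace noise of a small fixed scale to each $Y_i$, and use the new responses from then on.
2. Compute $\hat S_1$ by (4).
3. Compute $\hat S_2$ by (5), with a second score and threshold and with $T_j=\hat S_1\setminus\{j\}$.

It takes $O(np)$ arithmetic operations and score evaluations. The added noise limits what one response can reveal about one entry of $X$.

**Theorem 4.** *Suppose Conditions N and L hold and $\kappa(F_u)<1-\vartheta$. For every $c>\kappa(F)$, there is a two-pass procedure with $d^*(\hat S_2)\le p^c$ for large $p$.*

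As in [8], the procedures are tuned with knowledge of the model. When $u>0$, the proof of Theorem 2 uses an exhaustive search. Outside the range of Theorem 4, we do not know whether it can be replaced by a fast method.

## 4. Examples

Let $\kappa_0(r)=1-(\vartheta+r)^2/(4r)$ for $r\ge\vartheta$, and $\kappa_0(r)=1-\vartheta$ for $r\le\vartheta$. For standard normal noise,
$$
I(F)=1,\qquad A_F(\lambda,x)=1-e^{-\lambda(1-\lambda)x^2/2}.
$$

### 4.1. A fixed design law with finite variance

Let $\sqrt nX_{ij}$ have a fixed law with mean $0$ and variance $1$, and let $\tau=\sqrt{2r\log p}$. Then $L_1\sim N(0,2r)$, Conditions R and T hold, and $\kappa(F)=\kappa_0(rI(F))$ for every noise law, with $\kappa_0(\infty)=-\infty$.

For standard normal noise, $kE\,D(F^\xi\|F)=r=K$. So both lines of (2) hold whenever $n\gg s\log p$. For $u>0$ we have $J(u)=\frac12\log(1+2ru)$, and the sample is adequate exactly when
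$$
r>r_u:=\frac{e^{2\vartheta u}-1}{2u}.
$$
Since $r_u>\vartheta$, the exponent jumps at $r_u$ from $1-\vartheta$ down to $\kappa_0(r_u)$. Region II is empty once $r_u\ge(1+\sqrt{1-\vartheta})^2$. The best marginal exponent is $\kappa_0(r/(1+2ru))$, and two passes attain $\kappa_0(r)$ when $r>\vartheta(1+2ru)$.

For uniform noise, $I(F)=\infty$ and $J(u)<\infty$. The optimal risk then passes directly from $(1+o(1))s$ to a negligible quantity at $J(u)=\vartheta u$.

### 4.2. Designs with infinite variance

In the remaining examples the noise is standard normal. Let $X_{11}$ have a fixed symmetric law with $P(|X_{11}|>x)\sim x^{-\alpha}$, where $0<\alpha<2$, and let $\tau=(r\log p/n)^{1/\alpha}$. Conditions L and T hold, with $\sigma=0$ and $\nu(|x|>y)=ry^{-\alpha}$. Integration by parts gives
$$
\Lambda_F(\lambda)=r\,\Gamma(1-\alpha/2)\,\{\lambda(1-\lambda)/2\}^{\alpha/2}.
$$
The slope at $\lambda=1$ is $-\infty$. Hence, for $u=0$, *Region III is empty*: every $r>0$ gives a risk polynomially smaller than $s$. For Cauchy tails ($\alpha=1$),
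$$
\kappa(F)=1-\tfrac12\Big(\vartheta+\sqrt{\vartheta^2+\pi r^2/2}\Big),
$$
and for $u=0$ Region I is $r>\sqrt{8(1-\vartheta)/\pi}$.

### 4.3. Sparse binary designs

Let $X_{ij}$ be Bernoulli with mean $c\log p/n$, and let $\tau$ be fixed. Then $L$ is $\tau$ times a Poisson process of rate $c$, and
$$
\kappa(F)=1-\sup_{0<\lambda<1}\big\{\lambda\vartheta+c\big(1-e^{-\lambda(1-\lambda)\tau^2/2}\big)\big\}.
$$
For $u=0$, Region III is $c\tau^2/2\le\vartheta$. Region I requires $c>1-\vartheta$, however large $\tau$ is.

### 4.4. The Gaussian exponent holds only when there are no jumps

Fix the signal energy at $\sigma^2+\int x^2\,\nu(dx)=2r$, with $r>\vartheta$. Since $1-e^{-y}<y$ for $y>0$, we have $\Lambda_F(\lambda)\le r\lambda(1-\lambda)$, strictly on $(0,1)$ unless $\nu=0$. The function $\lambda\vartheta+r\lambda(1-\lambda)$ has a unique maximizer, which lies in $(0,1)$. Therefore $\kappa(F)\ge\kappa_0(r)$, with equality if and only if $\nu=0$.

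## 5. Proofs

We begin with some standard facts. Write $Ee^{i\omega L_1}=e^{-\Psi(\omega)}$. By [5, Sections XVII.1–2], Condition L implies that $k(1-Ee^{i\omega\xi})\to\Psi(\omega)$, that $kE\sin\xi$ has a finite limit $a$, and that
$$
k\,(1\wedge x^2)\,P(\xi\in dx)\ \Rightarrow\ \sigma^2\delta_0(dx)+(1\wedge x^2)\,\nu(dx). \tag{6}
$$
In particular, $\xi_1(B)\Rightarrow L_t$ whenever $|B|/k\to t\ge0$. Let $g\in C^2$ satisfy $g(0)=0$ and $\|g\|_{C^2}<\infty$. Applying (6) to $(g(x)-g'(0)\sin x)/(1\wedge x^2)$ gives
$$
k|Eg(\xi)|\le C\|g\|_{C^2}, \tag{7}
$$
$$
kEg(\xi)\to\mathcal Gg:=ag'(0)+\frac{\sigma^2}2g''(0)+\int\big(g(x)-g'(0)\sin x\big)\nu(dx). \tag{8}
$$

If finite measures satisfy $\mu_p\Rightarrow\mu$ and $v\in L^1(\mathbb R)$, then
$$
v*\mu_p\to v*\mu\quad\text{in }L^1. \tag{9}
$$
This follows from Scheffé's lemma for nonnegative $v\in C_c$, and in general by density.

For independent $V,V',z$, the chain rule gives
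$$
\mathcal I(V+V';V+V'+z)=\mathcal I(V;V+V'+z)+\mathcal I(V';V'+z). \tag{10}
$$
Thus $J(lt)=\sum_{i=1}^l\mathcal I(L_t;L_{it}+z)$. The summands are nonincreasing by data processing, so
$$
J(xt)\ge xJ(t)\qquad\text{for rational }x\in(0,1]. \tag{11}
$$
We also use the Donsker–Varadhan formula $D(P\|Q)=\sup_\varphi\{E_P\varphi-\log E_Qe^\varphi\}$ and the weak lower semicontinuity of $D$ [4, Lemma 1.4.3]. The supremum is over bounded continuous functions, or equivalently over bounded Lipschitz functions.

Call $S$ *typical* if $||S|-s|\le s^{2/3}$. This fails with negligible probability. Whenever we condition on a typical set, the argument applies to every sequence of such sets, so the bounds are uniform.

### 5.1. Proof of Theorem 1

We use three lemmas, proved in Sections 5.1.1–5.1.3.

**Lemma 1.** *Let $I(F)<\infty$, let $\mu_p\Rightarrow\mu$ be probability measures, and put $H=F*\mu$. For $\eta=0,1$, let $P_\eta$ be the law of $n$ independent copies of $(\xi,\zeta+\eta\xi)$, where $\zeta\sim F*\mu_p$ is independent of $\xi$. Then, for $0<\lambda<1$,*
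$$
\int(dP_0)^{1-\lambda}(dP_1)^\lambda=p^{-\Lambda_H(\lambda)+o(1)}. \tag{12}
$$
*Moreover, $\int\min\{(1-\epsilon)dP_0,\epsilon\,dP_1\}\ge p^{\kappa(H)-1+o(1)}$.*

**Lemma 2.** *Let $F$ be arbitrary, $u>0$, $J(u)>\vartheta u$ and $\delta>0$. For each $j$ there is a set $T_j\not\ni j$, a function of $Y$ and the columns other than $j$, such that*
$$
\max_jP\big(|T_j\triangle(S\setminus\{j\})|>\delta s\big)\ \text{ is negligible.} \tag{13}
$$

**Lemma 3.** *If $u>0$ and Conditions R and T hold, then $\limsup\mathcal I(\xi_1(S);Y_1)\le J(u)$.*

*Part (i).* If $I(F)=\infty$, Condition R gives $\kappa(F)=-\infty$, and there is nothing to prove. Otherwise fix $j$ and reveal $S\setminus\{j\}$. The pairs $(\xi_{ij},Y_i-\xi_i(S\setminus\{j\}))$ are then sufficient for $\eta=1\{j\in S\}$. They have the law $P_\eta$ of Lemma 1 with $\mu_p=\delta_0$. Summing the Bayes errors over $j$ gives
$$
d^*_{\rm opt}\ge p\int\min\{(1-\epsilon)dP_0,\epsilon\,dP_1\}, \tag{14}
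$$
and Lemma 1 applies.

*Part (ii).* The empty set has risk $s$, so only the lower bound is needed. We first show that the data cannot predict a new response. We then show that any substantial overlap with $S$ would permit such a prediction.

Extend the sample by further rows with the same $S$ and the same law of $\xi$. Let $\mathcal D_m$ consist of the first $m$ rows with their responses. Let $(\xi_0,Y_0)$ be one more row with its response. Put
$$
\iota=\mathcal I(\xi_0(S);Y_0),\qquad \iota_m=\mathcal I\big(Y_0;(\xi_0,\mathcal D_m)\big).
$$
The sequence $\iota_m$ is nondecreasing. By the chain rule,
$$
\iota=\mathcal I\big(Y_0;(S,\xi_0,\mathcal D_m)\big)=\iota_m+\mathcal I(S;\mathcal D_{m+1})-\mathcal I(S;\mathcal D_m).
$$
Summing over $0\le m<N$ gives, for $N>n$,
$$
(N-n)\iota_n\le N\iota-\mathcal I(S;\mathcal D_N). \tag{15}
$$

Since $L_u$ is non-degenerate, $J(u)>0$. Fix $\gamma>0$, and let $c=(1+\gamma)\vartheta u/J(u)$ and $N=\lceil cn\rceil$. The model with $N$ rows satisfies Conditions N and L, with $u/c$ in place of $u$ and $(L_{ct})$ in place of $(L_t)$. As $J(u)>\vartheta u/c$, Lemma 2 applies to it for every $\delta$, so its optimal risk is $o(s)$. Let $h_2$ be the binary entropy function. Fano's inequality for each coordinate and the concavity of $h_2$ give
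$$
\mathcal H(S\mid\mathcal D_N)\le p\,h_2(o(\epsilon))=o(n).
$$
Also $\mathcal H(S)\ge\vartheta s\log p=(\vartheta u+o(1))n$. By Lemma 3, the right side of (15) is therefore at most $(\gamma\vartheta u+o(1))n$. On the left, $N-n\ge(\vartheta u/J(u)-1)n$. Letting $\gamma\downarrow0$ proves that $\iota_n\to0$.

Let $\hat S$ be a non-randomized Bayes rule, and let $m=\lceil3s\rceil$. Choose a set $T$ of size $m$, as a function of the data, that contains $\hat S$ whenever $|\hat S|\le m$. If $|S|\le3s/2$, then
$$
|\hat S\triangle S|\ge|S|-|T\cap S|,
$$
whether or not $|\hat S|\le m$. It thus suffices to show that the bounded variable $\chi=|T\cap S|/s$ has mean $o(1)$.

Choose a small $\omega>0$ with $Ee^{i\omega z}\ne0$ and $\operatorname{Re}\Psi(\omega)>0$. This is possible by non-degeneracy. Let $g=Ee^{i\omega\xi}=\exp\{-(\Psi(\omega)+o(1))/k\}$. Given $S$ and $T$, the expectation of $e^{i\omega(\xi_0(S)-\xi_0(T))}$ is $g^{|S|}\,\bar g^{\,m}\,|g|^{-2|S\cap T|}$. Since $|S|/s\to1$ in probability,
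$$
Ee^{i\omega(Y_0-\xi_0(T))}-Ee^{i\omega Y_0}\,Ee^{-i\omega\xi_0(T)}
=Ee^{i\omega z}\;e^{-u\Psi(\omega)-3u\Psi(-\omega)}\;E\big[e^{2u\chi\operatorname{Re}\Psi(\omega)}-1\big]+o(1).
$$
Now $\xi_0(T)$ is a function of $(\xi_0,\mathcal D_n)$. By Pinsker's inequality, the left side is $O(\sqrt{\iota_n})=o(1)$. Hence $E\chi\to0$.

*Part (iii).* Here $K<\infty$, so $I(F)<\infty$ by Condition R. Use $P_0,P_1$ from part (i), and let $\ell=\log(dP_1/dP_0)/\log p$. By assumption, $E_1\ell\to K$. Given $\gamma>0$, choose $\lambda$ with $\Lambda_F(\lambda)>(1-\lambda)(K-\gamma)$. By (12), for large $p$,
$$
E_1(K-\gamma-\ell)_+\le E_1\,p^{(1-\lambda)(K-\gamma-\ell)}\to0 .
$$
So $E_1(K-\ell)_+\to0$, and consequently $E_1|\ell-K|\to0$. The right side of (14) is at least $(1-\epsilon)\,s\,P_1(\ell\le\vartheta)=(1-o(1))s$. ∎

#### 5.1.1. Proof of Lemma 1

Let $f$ be the density of $F$, and put $h_p=\sqrt{f*\mu_p}$ and $h=\sqrt{f*\mu}$. By (9), $h_p\to h$ in $L^2$. We claim that $h_p'\to h'$ in $L^2$ as well.

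Let $v=f'^2/f$, with $v=0$ where $f=0$. Both $v$ and $f'$ are integrable, and Cauchy–Schwarz gives $4h_p'^2\le v*\mu_p$. By (9), every subsequence has a further subsequence along which $f*\mu_p$, $f'*\mu_p$ and $v*\mu_p$ converge almost everywhere and in $L^1$. Along it, $h_p'\to h'$ almost everywhere on $\{h>0\}$. The same holds on $\{h=0\}$, where $v*\mu=0$. The generalized dominated convergence theorem proves the claim. By the Sobolev inequality, $h_p\to h$ uniformly too.

The function $w(y)=(1-\lambda+\lambda y^2-y^{2\lambda})/(y-1)^2$ extends continuously to $[0,\infty]$, with $w(1)=2\lambda(1-\lambda)$. Writing $A_p(x)=A_{F*\mu_p}(\lambda,x)$, we have
$$
A_p(x)=\int\big(h_p(y-x)-h_p(y)\big)^2\,w\Big(\frac{h_p(y-x)}{h_p(y)}\Big)dy\le C(1\wedge x^2),
$$
where the integrand is zero if both values of $h_p$ vanish.

If $x_p\to x\ne0$, then $A_p(x_p)\to A_H(\lambda,x)$ by Hölder's inequality. Suppose instead that $x_p\to0$ with $x_p\ne0$. Then $(h_p(\cdot-x_p)-h_p)/x_p\to-h'$ in $L^2$. The argument of $w$ tends to $1$ on $\{h>0\}$, and $h'=0$ almost everywhere on $\{h=0\}$. So
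$$
A_p(x_p)/x_p^2\to2\lambda(1-\lambda)\|h'\|_2^2=\lambda(1-\lambda)I(H)/2.
$$
Give $A_p(x)/(1\wedge x^2)$ this value at $x=0$. These functions are then uniformly bounded and converge locally uniformly to a continuous limit. By (6), $kEA_p(\xi)\to\Lambda_H(\lambda)$. The left side of (12) equals $(1-EA_p(\xi))^n$, so (12) follows.

As a function of $\lambda\in(0,1)$, $A_H(\lambda,x)$ is nonnegative, concave and differentiable. Its derivative is therefore bounded in absolute value by $2A_H(\frac12,x)/\min(\lambda,1-\lambda)$, which is $\nu$-integrable. Thus $G(\lambda)=\lambda\vartheta+\Lambda_H(\lambda)$ is concave and differentiable.

Let $P_\lambda$ be the probability measure proportional to $(dP_0)^{1-\lambda}(dP_1)^\lambda$. Where both densities are positive, put $\ell=\log(dP_1/dP_0)/\log p$. By (12), for small $y$ of either sign,
$$
E_\lambda\,p^{y\ell}=p^{\Lambda_H(\lambda)-\Lambda_H(\lambda+y)+o(1)}.
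$$
Markov's inequality shows that $\ell\to-\Lambda_H'(\lambda)$ in $P_\lambda$-probability. Hence
$$
\int\min(dP_0,\epsilon\,dP_1)=p^{-\Lambda_H(\lambda)+o(1)}E_\lambda\min\big(p^{-\lambda\ell},\,p^{-\vartheta+(1-\lambda)\ell}\big)\ge p^{-G(\lambda)-e(\lambda)+o(1)},
$$
where $e(\lambda)=\max\{-\lambda G'(\lambda),(1-\lambda)G'(\lambda)\}$.

If $G'$ has a zero, take that $\lambda$. If $G'>0$ throughout, let $\lambda\uparrow1$. If $G'<0$ throughout, let $\lambda\downarrow0$. In each case $G(\lambda)\to\sup G$, and $e(\lambda)\to0$ because $G'$ is nonincreasing. ∎

#### 5.1.2. Proof of Lemma 2

Choose $c$ with $\vartheta u<c<J(u)$, and an integer $q>3c/((c-\vartheta u)\delta)$. For $x\in\{1/q,2/q,\dots,1\}$, (11) gives $J(xu)>xc$. So there is a bounded Lipschitz function $\varphi_x$ with
$$
E\varphi_x(L_{xu},L_{xu}+z)>xc,\qquad Ee^{\varphi_x(L_{xu},y)}=1\ \text{ for every }y. \tag{16}
$$
Indeed, take $\varphi$ from the Donsker–Varadhan formula for $J(xu)$, subtract $\log Ee^{\varphi(L_{xu},y)}$, and apply Jensen's inequality.

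Let $m=\lfloor s-s^{2/3}\rfloor-1$. Call a set $T\not\ni j$ of size $m$ *admissible* if
$$
\sum_{i=1}^n\varphi_x\big(\xi_i(B),\,Y_i-\xi_i(T\setminus B)\big)\ge nxc
$$
for every $x$ in the grid and every $B\subset T$ with $|B|=\lfloor xm\rfloor$. Let $T_j$ be the first admissible set in a fixed order, or the empty set if there is none. Condition on a typical $S$.

First, fix $T\subset S\setminus\{j\}$ of size $m$. Since $|S\setminus T|=o(k)$, the argument of $\varphi_x$ converges in law to $(L_{xu},L_{xu}+z)$. By (16) and Hoeffding's inequality, each requirement fails with probability at most $e^{-c'n}$, for some $c'>0$. There are at most $q2^m=e^{o(n)}$ requirements. So an admissible set exists, except with negligible probability.

Second, fix $T$ with $l=|T\setminus S|\ge\delta m/3$. Let $x=\lfloor ql/m\rfloor/q$, which is at least $1/q$. Choose $B\subset T\setminus S$ of size $\lfloor xm\rfloor$. Then $\xi_i(B)$ is independent of $Y_i-\xi_i(T\setminus B)$. The functions $e^{\varphi_x(\cdot,y)}$ are bounded and Lipschitz uniformly in $y$, so (16) gives
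$$
\sup_yEe^{\varphi_x(\xi_1(B),y)}\to1.
$$
By Markov's inequality, $T$ is admissible with probability at most $e^{-nxc+o(n)}$. The number of sets with this value of $l$ is at most $2^{|S|}\binom pl=\exp\{(l/m)\vartheta un+o(n)\}$. Moreover,
$$
(l/m)\vartheta u-xc\le c/q-(c-\vartheta u)\delta/3<0 .
$$
A union bound shows that no such set is admissible, except with negligible probability.

Outside these two exceptional events, $|T_j\triangle(S\setminus\{j\})|\le2\delta m/3+|S|-m\le\delta s$ for large $p$. ∎

#### 5.1.3. Proof of Lemma 3

Write $W=\xi_1(S)$, so that $W\Rightarrow L_u$. We have
$$
\log(1+|W|)\le\Big|\sum_{l\in S}\xi_{1l}1\{|\xi_{1l}|\le1\}\Big|+\sum_{l\in S}\log(1+|\xi_{1l}|)\,1\{|\xi_{1l}|>1\}.
$$
Each sum can be written as a sum of $p$ i.i.d. terms. Their means and second moments are $O(1/p)$, by (6), the boundedness of $kE\sin\xi$, and Condition T. Hence $E\log^2(1+|W|)$ is bounded.

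Suppose first that $I(F)<\infty$, with density $f$. Fix $h>0$, and choose $w_0$ so that $L_u$ has no atom in $w_0+h\mathbb Z$. Let $N=\lfloor(W-w_0)/h\rfloor$ and $N_M=N1\{|N|\le M\}$. Then
$$
\mathcal I(W;Y_1)\le\mathcal I(N_M;Y_1)+\mathcal H(N-N_M)+\mathcal I(W;Y_1\mid N).
$$

By (9), the law of $(N_M,Y_1)$ converges in total variation to the corresponding law with $L_u$ in place of $W$. Since $N_M$ takes finitely many values, the first term converges. Its limit is at most $J(u)$ by data processing.

For the second term, compare with the weights $1/(4l^2)$, $l\in\mathbb Z\setminus\{0\}$, whose sum is less than one. This gives
$$
\mathcal H(N-N_M)\le h_2\big(P(|N|>M)\big)+E\big[\log(4N^2);|N|>M\big].
$$
The right side tends to $0$ as $M\to\infty$, uniformly in $p$.

For the third term, note that given $N$, $W$ lies in an interval of length $h$. The densities $f(\cdot-w)$ with $w$ in such an interval have a common upper bound whose integral is at most $1+h\int|f'|$. So this term is at most $\log(1+h\int|f'|)$. Let $p\to\infty$, then $M\to\infty$, then $h\to0$.

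Now suppose that $\sigma>0$ and $F$ is arbitrary. For $t>0$, two applications of (10) give
$$
\mathcal I(W;W+z)\le\mathcal I(W+L_t;W+L_t+z)=\mathcal I(W;W+L_t+z)+J(t).
$$
The law $F_t$ has a Gaussian convolution factor, so $I(F_t)<\infty$. By the first case and (10), the upper limit of the right side is at most $J(u+t)$. For $t=u/l$, (11) bounds this by $(1+1/l)J(u)$. Let $l\to\infty$. ∎

### 5.2. Proof of Theorem 2

Fix $\lambda\in(0,1)$ and a score $\phi$. Define
$$
\Theta_0(x,y)=1-e^{\lambda\phi(x,y)},\qquad \Theta_1(x,y)=1-e^{-(1-\lambda)\phi(x,\,x+y)}.
$$
For a law $H$, put $b_\eta(H)=\int\mathcal G\Theta_\eta(\cdot,y)\,H(dy)$ and
$$
t(H)=\vartheta+b_1(H)-b_0(H),\qquad Q(H)=\lambda\vartheta+(1-\lambda)b_0(H)+\lambda b_1(H).
$$
By (7), the functions $y\mapsto kE\Theta_\eta(\xi,y)$ are uniformly bounded and uniformly Lipschitz. They have a common compact support, so by (8) they converge uniformly. Hence $b_\eta$ and $Q$ are weakly continuous in $H$.

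Let $\zeta_i$ be i.i.d. with law $H_p\Rightarrow H$, independent of column $j$. Then $kE\Theta_\eta(\xi_{1j},\zeta_1)\to b_\eta(H)$. Markov's inequality gives, for $\gamma\ge0$,
$$
\begin{aligned}
P\Big(\sum_i\phi(\xi_{ij},\zeta_i)>(t(H)-\gamma)\log p\Big)&\le p^{-Q(H)+\gamma+o(1)},\\
P\Big(\sum_i\phi(\xi_{ij},\xi_{ij}+\zeta_i)\le(t(H)+\gamma)\log p\Big)&\le p^{\vartheta-Q(H)+\gamma+o(1)}.
\end{aligned} \tag{17}
$$
Here we used $\lambda t+b_0=Q$ and $(1-\lambda)t-b_1=\vartheta-Q$.

Condition on a typical $S$, and take $\zeta_i=z_i+\xi_i(S\setminus\{j\})$, whose law tends to $F_u$. By (17), the rule (4) with $t=t(F_u)$ satisfies
$$
d^*(\hat S_1)\le p^{1-Q(F_u)+o(1)}. \tag{18}
$$

The next two lemmas are proved in Sections 5.2.1 and 5.2.2.

**Lemma 4.** *For every law $H$ and every $c>\kappa(H)$, there are $\lambda$ and $\phi$ with $1-Q(H)<c$.*

**Lemma 5.** *Suppose $F$ has a positive density whose logarithm is Lipschitz. Fix $\lambda$, $\phi$ and $\gamma>0$. There is $\delta>0$ with the following property. If each $T_j\not\ni j$ is a function of $Y$ and the columns other than $j$, and (13) holds, then the rule (5) with $t=t(F)$ has risk at most $p^{1-Q(F)+\gamma+o(1)}$.*

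Let $c>\kappa(F)$. By Lemma 4, choose $\lambda$ and $\phi$ with $1-Q(F)<c$. If $u=0$, (18) gives $d^*_{\rm opt}\le p^c$ for large $p$.

If $u>0$, add independent Laplace noise of scale $h$ to the responses. The new noise law $\tilde F$ has a positive density whose logarithm is $1/h$-Lipschitz, and $\tilde F\Rightarrow F$ as $h\to0$. Fix $h$ so small that $1-Q(\tilde F)<c$ and that $J(u)>\vartheta u$ holds for $\tilde F$. The latter is possible by lower semicontinuity. Apply Lemma 5 with $\gamma<c-1+Q(\tilde F)$, and then Lemma 2 with the resulting $\delta$, both to the new responses. This gives a randomized rule with risk at most $p^c$ for large $p$. No randomized rule has risk below $d^*_{\rm opt}$, so the theorem follows. ∎

#### 5.2.1. Proof of Lemma 4

Fix $\lambda$, let $\zeta\sim H$, and put $g(x)=(1-\lambda)E\Theta_0(x,\zeta)+\lambda E\Theta_1(x,\zeta)$. Then $Q(H)=\lambda\vartheta+\mathcal Gg$. It suffices to show that $\sup_\phi\mathcal Gg\ge\Lambda_H(\lambda)$.

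Let $\psi\in C_c^\infty(\mathbb R)$ and $0<\rho<1$. Let $\chi\in C_c^\infty(-1,1)$ take values in $[0,1]$ and equal $1$ near $0$. Let $\varphi$ be smooth with compact support in $\{|x|>\rho\}\times\mathbb R$. Take
$$
\phi(x,y)=x\,\chi(x/\rho)\,\psi(y)+\varphi(x,y).
$$

For $|x|\le\rho$, write $x'=x\chi(x/\rho)$. Expanding the exponentials gives
$$
g(x)=\lambda(1-\lambda)\Big\{xx'\,E\psi'(\zeta)-\tfrac12x'^2\,E\psi(\zeta)^2\Big\}+O(|x|^3),
$$
with a constant depending only on $\psi$. Hence $g'(0)=0$ and $g''(0)=\lambda(1-\lambda)\int(2\psi'-\psi^2)\,dH$. Also $|g(x)|\le C_\psi x^2$ for $|x|\le\rho$.

For $|x|>\rho$, let $M_\eta$ be the image of $\nu|_{\{|x|>\rho\}}\otimes H$ under $(x,y)\mapsto(x,y+\eta x)$. These are finite measures, and
$$
\int_{|x|>\rho}g\,d\nu=(1-\lambda)\int(1-e^{\lambda\varphi})\,dM_0+\lambda\int(1-e^{-(1-\lambda)\varphi})\,dM_1 .
$$
On the right, substitute for $\varphi$ the function $\log(dM_1/dM_0)\in[-\infty,\infty]$, truncated at $\pm l$. As $l\to\infty$, the value tends to
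$$
\nu(|x|>\rho)-\int(dM_0)^{1-\lambda}(dM_1)^\lambda=\int_{|x|>\rho}A_H(\lambda,x)\,\nu(dx).
$$
Each truncated function is a limit in $L^1(M_0+M_1)$ of uniformly bounded smooth functions with compact support in $\{|x|>\rho\}\times\mathbb R$. Therefore
$$
\sup_\phi\mathcal Gg\ge\frac{\sigma^2}2\lambda(1-\lambda)\int(2\psi'-\psi^2)\,dH-C_\psi\int_{|x|\le\rho}x^2\,d\nu+\int_{|x|>\rho}A_H(\lambda,x)\,\nu(dx).
$$
Let $\rho\downarrow0$, and then take the supremum over $\psi$. ∎

#### 5.2.2. Proof of Lemma 5

Fix $j$. Let $\eta=1\{j\in S\}$, $W_i=z_i+\eta\xi_{ij}$ and $e_i=Y_i-\xi_i(T_j)$. Put
$$
U=\sum_i\phi(\xi_{ij},e_i),\qquad U^0=\sum_i\phi(\xi_{ij},W_i),\qquad \Delta_i=1\wedge|e_i-W_i|,
$$
and let $\bar\Delta$ be the average of the $\Delta_i$. The bounds (17) apply to $U^0$ with $H=F$. So it suffices to prove, uniformly in $j$, that
$$
P(|U-U^0|>\gamma\log p)\le p^{-Q(F)+o(1)}. \tag{19}
$$

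Let $\mathcal F$ be generated by $S$, by $W_1,\dots,W_n$ and by the columns other than $j$. Since $Y_i=W_i+\xi_i(S\setminus\{j\})$, the variables $Y$, $T_j$ and $e_i$ are $\mathcal F$-measurable. Given $\mathcal F$, the entries $\xi_{1j},\dots,\xi_{nj}$ are independent. If $f$ is the density of $F$, the conditional law of $\xi_{ij}$ is proportional to $\varrho_i(x)P(\xi\in dx)$, where
$$
\varrho_i(x)=\frac{f(W_i-\eta x)}{f(W_i)}\in\big[e^{-C|x|},e^{C|x|}\big].
$$
Because $\xi\to0$ in probability, the normalizing constant is at least $Ee^{-C|\xi|}\ge1/2$ for large $p$.

Let $R=(|Q(F)|+1)/\gamma$. For either choice of sign, put
$$
g_i(x)=\exp\{\pm R[\phi(x,e_i)-\phi(x,W_i)]\}-1.
$$
This function vanishes at $0$ and outside a fixed compact set, and $\|g_i\|_{C^2}\le C\Delta_i$. On that compact set, $|\varrho_i(x)-1|\le C|x|$. Hence $|g_i(x)(\varrho_i(x)-1)|\le C\Delta_i(1\wedge x^2)$. Write $g_i\varrho_i=g_i+g_i(\varrho_i-1)$, and apply (7) to the first term and (6) to the second. This gives
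$$
\big|E[g_i(\xi_{ij})\mid\mathcal F]\big|\le C_1\Delta_i/k,
$$
where $C_1$ does not depend on $\delta$ or on the sets $T_j$. By conditional independence,
$$
E\big[e^{\pm R(U-U^0)}\mid\mathcal F\big]\le p^{C_1\bar\Delta}.
$$
Consequently,
$$
P\big(|U-U^0|>\gamma\log p,\ \bar\Delta\le1/C_1\big)\le2p^{1-R\gamma}\le2p^{-Q(F)}.
$$

It remains to choose $\delta$ so that $P(\bar\Delta>1/C_1)$ is negligible. By (13), except with negligible probability, $e_i-W_i=\xi_i(B_1)-\xi_i(B_2)$ for two sets of size at most $\delta s$. So it is enough to bound the average of $1\wedge|\xi_i(B)|$ by $1/(2C_1)$, simultaneously for all sets $B$ of size at most $\delta s$.

Let $g(x)=x^2/(1+x^2)$. By (7), $|Eg(w+\xi)-g(w)|\le C/k$ uniformly in $w$. Adding one summand at a time gives $Eg(\xi_1(B))\le C|B|/k\le C\delta$. Since $1\wedge x^2\le2g(x)$, we have $E(1\wedge|\xi_1(B)|)\le1/(4C_1)$ for small $\delta$. By Hoeffding's inequality, the average exceeds $1/(2C_1)$ with probability at most $\exp\{-n/(8C_1^2)\}$. There are at most $(p+1)^{\delta s}\le e^{(u+1)\delta n}$ sets $B$. For small $\delta$ the union bound is negligible, and (19) follows. ∎

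### 5.3. Proof of Theorem 3

The upper bound follows from (18) and Lemma 4 with $H=F_u$.

For the lower bound, fix $j$ and condition on $S\setminus\{j\}$. This set is independent of $\eta=1\{j\in S\}$, and it is typical with probability tending to one. A marginal rule sees only the pairs $(\xi_{ij},Y_i)$. They have the law $P_\eta$ of Lemma 1, where $\mu_p$ is the law of $\xi_1(S\setminus\{j\})$ and $H=F_u$. So the error probability is at least $p^{\kappa(F_u)-1+o(1)}$. Summing over $j$ gives the claim. ∎

### 5.4. Proof of Theorem 4

By Lemma 4, choose $(\lambda,\phi)$ for the first pass with $Q(F_u)>\vartheta$, and a second pair for the second pass with $1-Q(F)<c$. By weak continuity, both inequalities survive the addition of Laplace noise of small scale. Fix such a scale, and let $F$ now denote the new noise law.

The set $\hat S_1\setminus\{j\}$ is a function of $Y$ and the columns other than $j$. By Lemma 5, it suffices to show that $P(|\hat S_1\triangle S|>\delta s)$ is negligible for every $\delta>0$.

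Condition on a typical $S$. From here on, $\lambda,\phi,t,b_0,b_1,Q$ refer to the first pass and to the law $F_u$. Fix an integer $q$ and a set $B\subset S$ of size $q$. Write $\Theta=1-e^{-(1-\lambda)\phi}$, and expand
$$
E\exp\Big\{-(1-\lambda)\sum_{j\in B}\phi(\xi_{1j},Y_1)\Big\}=E\prod_{j\in B}\big(1-\Theta(\xi_{1j},Y_1)\big).
$$
Each term with one factor $\Theta$ contributes $-(b_1+o(1))/k$.

Consider a term with at least two factors, and condition on everything except two of the entries $\xi_{1j}$ that index these factors. The term is a smooth function of these two entries. It vanishes on both axes, and its derivatives up to order four are uniformly bounded. Applying (7) in each variable shows that its expectation is $O(k^{-2})$.

The displayed expectation is therefore $1-(qb_1+o(1))/k$. By Markov's inequality, all members of $B$ are missed with probability at most
$$
p^{q(1-\lambda)t-qb_1+o(1)}=p^{q(\vartheta-Q)+o(1)}.
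$$
The same argument with $\Theta=1-e^{\lambda\phi}$ shows that $q$ given irrelevant variables are all selected with probability at most $p^{-qQ+o(1)}$.

Let $N$ be the number of errors of one of the two types. Then $E\binom Nq\le p^{q(1-Q)+o(1)}$, and so
$$
P(N>\delta s/2)\le p^{-q(Q-\vartheta)+o(1)}.
$$
Since $Q>\vartheta$ and $q$ is arbitrary, this probability is negligible. ∎
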